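# Global Optimization under a One-Sided Curvature Bound: Smoothed Complexity and the Wills Functional

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K\subset\mathbb R^d$ be compact and convex, and let $f+\frac M2|x|^2$ be convex with subgradients in $MK$. Certifying the maximum of $f$ within $\varepsilon$ can take order $\varepsilon^{-d/2}$ evaluations. We determine the cost after a Gaussian linear term with covariance $\sigma^2I$ is added to $f$. Let $W$ be the Wills functional of $MK/\sigma$, a weighted sum of its intrinsic volumes. A randomized Piyavskii's algorithm certifies the maximum with $O(d^5\sqrt W)$ function values per digit of accuracy, in root mean square. If $W\ge8$, there is an $f$ on which every algorithm that succeeds with probability 2/3 on all inputs needs $\Omega(\sqrt W/\log 2d)$ evaluations per digit as $\varepsilon\to0$. The complexity is thus determined up to a factor polynomial in $d$, whatever the shape of $K$. The main tool is a sharp dimension-free inequality for the mean square of a Laplace integral. It also gives a bound with no explicit dependence on $d$ for the unmodified Breiman-Cutler algorithm, applied to functions with a Lipschitz gradient.

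**Keywords:** Global Optimization; Piyavskii's Algorithm; Smoothed Analysis; Intrinsic Volumes

## 1. Introduction

Let $K$ be a nonempty compact convex subset of the Euclidean ball $B(0,R)\subset\mathbb R^d$, and let $M>0$. Denote by $\mathcal F(K,M)$ the class of functions $f:\mathbb R^d\to\mathbb R$ such that $g=f+\frac M2|x|^2$ is convex and has all its subgradients in $MK$. For a $C^2$ function this means

$$-\nabla^2f(x)\preceq MI\quad\text{and}\quad x+\nabla f(x)/M\in K\qquad\text{for all }x.$$

For $p\in\mathbb R^d$ put $f_p(x)=f(x)+\langle p,x\rangle$ and $f_p^*=\max f_p$. We study the problem

(P) Find $x_{opt}$ such that $f_p(x_{opt})\ge f_p^*-\varepsilon$.

Maximizing over $K$ any function whose Hessian is at most $MI$ reduces to (P), with one convex program per evaluation (Remark 1).

Piyavskii [1] and Shubert [2] maximize a Lipschitz function by evaluating it where an upper bounding function is highest. Hansen, Jaumard and Lu [3] compare this method with the smallest certificate in one variable. Ellaia, Es-Sadek and Kasbioui [4] carry the comparison over to the condition $-f''\le M$. The counts in their Table 2 grow roughly like $\sqrt M$ and linearly in $\log(1/\varepsilon)$, whereas their upper integral bound is of order at least $\varepsilon^{-1/2}$ at an interior maximum. In several variables, Breiman and Cutler [5] use quadratic bounds built from gradients. Bachoc, Cesari and Gerchinovitz [6] and Zhao [7] bound the cost of each Lipschitz instance by an integral, with constants depending on $d$. Pirani [8] obtains $O(\varepsilon^{-k/2})$ cutting planes when the relevant curvature lies in $k$ directions. Smoothed analysis, introduced by Spielman and Teng [9], measures the cost after a random perturbation of an arbitrary input. Kelner and Nikolova [10] apply it to quasi-concave minimization of fixed rank, and Cortild and Cartis [11] to local methods.

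We ask what one digit of accuracy costs when $p\sim N(0,\sigma^2I)$, with neither the dimension nor the rank fixed. The answer involves the Wills functional of a compact convex set $A$, which we normalize as

$$W(A)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(y,A)^2/2}\,dy=\sum_{j=0}^d(2\pi)^{-j/2}V_j(A).$$

Here $V_j$ is the $j$th intrinsic volume, and the identity is Hadwiger's [12]. The same functional governs Gaussian universal coding, as Mourtada shows in [13].

Let $n=n(f,p,\varepsilon)$ be the number of evaluations made by an algorithm, averaged over its own random choices. Write $\|n\|_2=(E\,n^2)^{1/2}$, where the expectation is over $p$, and put $\lambda=M/\sigma$. The letter $C$ denotes absolute constants, and we assume throughout that $0<\varepsilon\le MR^2/2$.

Our main result is that one certified algorithm satisfies

$$\|n\|_2\le Cd^5\sqrt{W(\lambda K)}\,\ln(MR^2/\varepsilon)\tag{1}$$

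for all $f\in\mathcal F(K,M)$ (Theorem 2). If $W(\lambda K)\ge8$, this is optimal as $\varepsilon\to0$, up to a factor polynomial in $d$, among algorithms that succeed with probability 2/3 on every input. For the mean $E\,n$, the lower bound holds with $\lambda/2$ in place of $\lambda$ (Theorem 3). Hence the smoothed cost per digit is polynomial in $d$ exactly when $W(\lambda K)$ is.

**Table 1** gives examples. Its inequalities use the bound $\ln W(A)\le E\max_{a\in A}\langle a,Z\rangle$, with $Z$ standard Gaussian [14,15]. For fixed $\lambda$, the cost is polynomial for a simplex or an $\ell_1$ ball, subexponential for the Euclidean ball, and exponential with an explicit base for the cube.

**Table 1. The factor $\sqrt{W(\lambda K)}$.**

| Set $K$ | $\sqrt{W(\lambda K)}$ |
|---|---|
| Interval of length $L$ | $(1+\lambda L/\sqrt{2\pi})^{1/2}$ |
| Box with sides $L_1,\dots,L_d$ | $\prod_i(1+\lambda L_i/\sqrt{2\pi})^{1/2}$ |
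| Unit ball | at most $\exp(\lambda\sqrt d/2)$ |
| Convex hull of $m$ points of the unit ball | at most $\exp\big(\lambda\sqrt{(\ln m)/2}\big)$ |

Section 7 bounds the unmodified algorithms of [4] (on an interval) and [5] (for Lipschitz gradients), with a multiple of $\lambda$ in place of $\lambda$ and no factor depending on $d$. All these results count evaluations only. Section 8 gives an uncertified method, using subgradients, whose arithmetic cost is also polynomial in $d$, $W(\lambda K)$ and the number of digits.

We write $\omega_d$ for the volume of the unit ball, $\gamma_t$ for the density of $N(0,tI)$, and $\gamma=\gamma_1$. We use the following known fact:

$$a\mapsto\ln W(aA)\ \text{ is concave on }[0,\infty)\text{ and vanishes at }0.\tag{2}$$

It follows from the joint convexity of $\operatorname{dist}(y,aA)$ in $(a,y)$ and Prékopa's theorem that marginals of log-concave functions are log-concave [16].

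## 2. Upper Bounding Function

**Proposition 1.** *A function $f$ belongs to $\mathcal F(K,M)$ if and only if*

$$f(x)=\max_{s\in K}\Big\{\varphi(s)-\frac M2|x-s|^2\Big\}\tag{3}$$

*for an upper semicontinuous $\varphi:K\to[-\infty,\infty)$ that is not identically $-\infty$. Put $\varphi_p=\varphi+\langle p,\cdot\rangle$, $D_p=\max_K\varphi_p-\varphi_p$ and $\delta_p=f_p^*-f_p$. Then $f_p^*=\max_K\varphi_p+|p|^2/(2M)$ and*

$$\delta_p(x)=\min_{s\in K}\Big\{D_p(s)+\frac M2\big|x-p/M-s\big|^2\Big\}.\tag{4}$$

*Proof.* If $f\in\mathcal F(K,M)$, take $\varphi(s)=\frac M2|s|^2-g^*(Ms)$, where $g^*$ is the convex conjugate of $g$. Conversely, (3) writes $g$ as a maximum of affine functions with slopes in $MK$. The last two assertions follow by adding $\langle p,x\rangle$ to (3) and completing the square. ∎

**Remark 1.** If $\varphi-\frac M2|s|^2$ is concave, then (3) is a convex program. If $x$ solves (P), a point $s$ attaining (3) satisfies $D_p(s)\le\varepsilon$ by (4). It therefore maximizes $\varphi_p$ over $K$ within $\varepsilon$.

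For a finite set $H$ of evaluation points, define

$$\Phi_H(x)=\min_{u\in H}\Big\{f_p(u)+\frac M2|x-u|^2\Big\}.$$

By (4), a maximizer $x^*$ of $f_p$ lies in $X=B(p/M,R)$ and satisfies $\delta_p(u)\le\frac M2|u-x^*|^2$ for all $u$. Hence

$$\max_X\Phi_H\ge\Phi_H(x^*)\ge f_p^*.\tag{5}$$

**Remark 2.** The substitution $x=(\sigma/M)x'$, $f=(\sigma^2/M)f'$, $p=\sigma p'$ reduces everything to $M=\sigma=1$. It replaces $K$ by $\lambda K$ and preserves $MR^2/\varepsilon$. The propositions and proofs below use this normalization unless stated otherwise.

## 3. Randomized Piyavskii's Algorithm

On pairs $(u,\rho)\in\mathbb R^d\times(0,\infty)$, consider the dilation invariant measure

$$d\mu=\frac{du\,d\rho}{\omega_d\,\rho^{d+1}}.$$

Let $\Pi$ be a Poisson process with intensity $\Lambda\mu$, where $\Lambda=50d(d+3)\ln(12d)$. It is revealed only where it is needed, and all steps share it. Random points are used here, as in Rogers' covering theorem [17], to avoid a loss exponential in $d$. The algorithm is given $M$, $R$, $p$ and $\varepsilon$, but neither $K$ nor $\sigma$.

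### 3.1. Step 1 (Initialization)

- Evaluate $f_p$ at the center of $X$, and let $H$ consist of this point.

### 3.2. Current Step ($k=1,2,\dots$)

- Let $x_k$ be the lexicographically first maximizer of $\Phi_H$ on $X$, and set $\ell_k\leftarrow\Phi_H(x_k)$.
- Evaluate $f_p(x_k)$ and add $x_k$ to $H$.
- **If** $\ell_k-f_p(x_k)\le\varepsilon$, **then** stop and return $x_k$.
- Set $a_k\leftarrow\sqrt{2(\ell_k-f_p(x_k))/M}$ and
$$\Gamma_k\leftarrow\{(u,\rho):|u-x_k|\le\rho,\ a_k/2\le\rho\le8\sqrt d\,a_k\}.$$
- For each $(u,\rho)\in\Pi\cap\Gamma_k$ with $u\notin H$, evaluate $f_p(u)$ and add $u$ to $H$.

By (5), $\ell_k\ge f_p^*$ at every step. The stopping test therefore certifies the answer, whatever the random choices were.

## 4. Convergence of the Algorithm

**Proposition 2.** *Let*

$$\Omega=\{(u,\rho):2\delta_p(u)\le\rho^2,\ \sqrt{\varepsilon/2}\le\rho\le16\sqrt d\,R\}.$$

*For every $p$, the algorithm stops almost surely, and*

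$$n\le2+(\Lambda+1)\big(1+\Lambda\ln(16\sqrt d)\big)\,\mu(\Omega).$$

*Proof.* By (4), $\Omega$ is bounded, so $\mu(\Omega)<\infty$. For $\ell\ge f_p^*$ put $r_\ell=\sqrt{2(\ell-f_p)}$. By (4), $r_\ell$ is a minimum of functions $(|x-z|^2+b)^{1/2}$ with $b\ge0$. It is therefore 1-Lipschitz, and

$$r_\ell(y+v)^2+r_\ell(y-v)^2\le2r_\ell(y)^2+2|v|^2.\tag{6}$$

Write $r_k=r_{\ell_k}$, so that $a_k=r_k(x_k)$. The definition of $\ell_k$ shows that every $u$ evaluated before step $k$ satisfies

$$r_k(u)\le|u-x_k|,\quad\text{and hence}\quad a_k\le2|u-x_k|.\tag{7}$$

In particular, $\sqrt{2\varepsilon}<a_k\le2R$ at each nonfinal step.

Call a nonfinal step *productive* if some $(u,\rho)\in\Pi$ satisfies

$$|u-x_k|<r_k(u)\le\rho\le8\sqrt d\,a_k.\tag{8}$$

Such a pair has $a_k\le2r_k(u)\le2\rho$, so it lies in $\Gamma_k\cap\Omega$. By (7), its point $u$ is first evaluated at step $k$. The expected number of productive steps is thus at most $\Lambda\mu(\Omega)$. We now bound the other steps.

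1) For $(y,a)\in\Omega$ put $\ell=f_p(y)+a^2/2\ge f_p^*$, so that $r_\ell(y)=a$. Define

$$G(y,a)=\{(u,\rho):(1+1/d)|u-y|\le r_\ell(u)\le\rho\le6\sqrt d\,a\}.$$

We claim that $\mu(G(y,a))\ge1/(50d)$.

For a unit vector $\theta$, let $\tau$ be the first radius at which $r_\ell(y+\tau\theta)=(1+1/d)\tau$. By (6) with $|v|=a\sqrt d$, at least one of the directions $\pm\theta$ has $\tau\le a\sqrt d$. Along such a direction, at radii between $(1-1/d)\tau$ and $\tau$, we have $r_\ell\le\rho_0:=(1+2/d)\tau$. These points, paired with any $\rho\in[\rho_0,2\rho_0]$, belong to $G(y,a)$. Polar coordinates give

$$\mu(G(y,a))\ge\frac12\Big(1-\big(1-\tfrac1d\big)^d\Big)\frac{1-2^{-d}}{d(1+2/d)^d}\ge\frac1{50d}.$$

2) Put $\eta=1/(10d)$. For a nonfinal step $k$, let $U_k$ be the set of pairs $(y,a)$ with $a>0$ and

$$|y-x_k|\le\eta a_k,\qquad\ell_k\le\ell:=f_p(y)+a^2/2\le\ell_k+\eta^2a_k^2/2.$$

For these pairs $r_k\le r_\ell\le r_k+\eta a_k$, so $0.9a_k\le a\le1.2a_k$ and $U_k\subset\Omega$. Since $d\ell=a\,da$ for fixed $y$,

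$$\mu(U_k)\ge\frac{(\eta a_k)^{d+2}}{2(1.2a_k)^{d+2}}=\frac12(12d)^{-d-2}.$$

The sets $U_k$ are disjoint. Indeed, a common pair for $j<k$ would give $a_j\le\frac43a_k$ and $|x_j-x_k|\le\frac73\eta a_k<a_k/2$, contrary to (7). In particular, the number of steps is bounded.

3) Let $(y,a)\in U_k$ and $(u,\rho)\in G(y,a)$. The Lipschitz property gives $r_\ell(u)\ge a/2$, so $|u-y|\le r_\ell(u)-a/(4d)$. Therefore

$$|u-x_k|\le r_k(u)+2\eta a_k-\frac{0.9a_k}{4d}<r_k(u).$$

Also $r_k(u)\le\rho\le7.2\sqrt d\,a_k$, so (8) holds. Consequently, if step $k$ is not productive, $\Pi$ misses $G(y,a)$ for every $(y,a)\in U_k$.

For a fixed pair $(y,a)$, the set $G(y,a)$ does not depend on $\Pi$, and it is missed with probability at most $e^{-\Lambda/(50d)}=(12d)^{-d-3}$. By disjointness and Fubini's theorem, the expected number of unproductive nonfinal steps is at most

$$2(12d)^{d+2}(12d)^{-d-3}\mu(\Omega)\le\mu(\Omega).$$

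4) Each $\Gamma_k$ is determined by what has already been revealed. Given that information, $\Pi$ is still Poisson outside $\Gamma_1\cup\dots\cup\Gamma_{k-1}$. A nonfinal step therefore makes, in conditional expectation, at most $1+\Lambda\mu(\Gamma_k)=1+\Lambda\ln(16\sqrt d)$ evaluations. The initialization and the final step make one each. This proves the proposition. ∎

## 5. Estimation of the Efficiency of the Algorithm

For general $M$ and $t>0$, define

$$S_t(p)=(2\pi t)^{-d/2}\int e^{-\delta_p(x)/(Mt)}\,dx.$$

This equals 1 for a single paraboloid of curvature $M$. It can be read as the effective number of peaks that compete for the maximum at scale $t$.

**Theorem 1.** *For every $f\in\mathcal F(K,M)$ and every $t>0$,*

$$E\,S_t(p)^2\le W(\lambda K).\tag{9}$$

The proof adapts the integrated maximum principle for the heat equation (see Grigor'yan [18]). We add a second weight, which dominates every drift with values in $K$.

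*Proof.* Let $Z$ be standard Gaussian. For $0\le\tau\le1$ put

$$u(\tau,y)=E\,e^{g(y+\sqrt{t\tau}Z)/t},\qquad\xi(\tau,y)=\max_{s\in K}\Big\{\varphi(s)+\langle s,y\rangle-\frac{1-\tau}2|s|^2\Big\},$$

and $v=ue^{-\xi/t}$. Proposition 1 gives $\xi(0,\cdot)=g$ and $\xi(1,p)=f_p^*-|p|^2/2$. Hence

$$v(0,\cdot)=1,\qquad v(1,p)=S_t(p).$$

We have $\partial_\tau u=\frac t2\Delta u$. The function $\xi$ is Lipschitz, and wherever it is differentiable, $\nabla\xi\in K$ and $\partial_\tau\xi=\frac12|\nabla\xi|^2$.

Next put

$$b(\theta,y)=\max_{s\in K}\gamma(y-\theta s),\qquad m(\tau,\cdot)=b(1-\tau,\cdot)*\gamma_{t(1-\tau)},$$

with $m(1,\cdot)=\gamma$. Since $K$ is convex, $b(\theta+h,y+hs)\ge b(\theta,y)$ for $s\in K$ and $h>0$. Thus $\partial_\theta b+\langle s,\nabla b\rangle\ge0$ almost everywhere. After convolution this gives

$$\partial_\tau m+\frac t2\Delta m-\langle s,\nabla m\rangle\le0\qquad\text{for all }s\in K.\tag{10}$$

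Let $I(\tau)=\int v^2m\,dy$. Locally uniformly in $\tau\in(0,1)$, the function $m$ and its derivatives used here have Gaussian decay, while the other factors grow at most exponentially. So $I$ is locally Lipschitz on $(0,1)$, and we may integrate by parts. It is continuous on $[0,1]$ by dominated convergence. For almost every $\tau$,

$$\begin{aligned}\int m\,\partial_\tau(v^2)&=\int m\,e^{-2\xi/t}\Big(t\,u\Delta u-\frac1tu^2|\nabla\xi|^2\Big)\\&=-t\int m\,e^{-2\xi/t}\Big|\nabla u-\frac ut\nabla\xi\Big|^2-t\int e^{-2\xi/t}u\,\langle\nabla u,\nabla m\rangle.\end{aligned}$$

Now $t\,e^{-2\xi/t}u\nabla u=\frac t2\nabla(v^2)+v^2\nabla\xi$. A second integration by parts yields

$$I'(\tau)=-t\int m|\nabla v|^2+\int v^2\Big(\partial_\tau m+\frac t2\Delta m-\langle\nabla\xi,\nabla m\rangle\Big),$$

which is nonpositive by (10). Therefore

$$E\,S_t^2=I(1)\le I(0)=\int b(1,y)\,dy=W(K).\qquad∎$$

**Theorem 2.** *For every $f\in\mathcal F(K,M)$, the algorithm of Section 3 almost surely returns a certified solution of (P), and its number of evaluations satisfies (1).*

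*Proof.* Take $t=\rho^2/d$. Markov's inequality and Stirling's formula give

$$\frac{\operatorname{vol}\{2\delta_p\le\rho^2\}}{\omega_d\rho^d}\le\frac{(2\pi e/d)^{d/2}}{\omega_d}\,S_t(p)\le3\sqrt d\,S_t(p).$$

Integrate against $d\rho/\rho$. By Minkowski's inequality and (9),

$$\|\mu(\Omega)\|_2\le\tfrac32\sqrt{d\,W(K)}\,\ln(512\,dR^2/\varepsilon).$$

Proposition 2 now gives (1), since $d^{9/2}\ln^4(2d)\le Cd^5$. ∎

## 6. Lower Bounds on the Number of Evaluation Points

Call an algorithm *valid* if, for every $f\in\mathcal F(K,M)$, every $p$ and every $\varepsilon$, it solves (P) with probability at least 2/3. It may know $K$, $M$, $\sigma$ and $p$. Each evaluation may reveal the germ of $f$ at the point, and thus all its derivatives there.

Suppose that $K$ has interior points. Call a smooth function $\psi$ on $\mathbb R^d$ *admissible* if $\nabla^2\psi\succ0$ and $\nabla\psi\in\operatorname{int}K$ everywhere. For such a function put

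$$f^\psi=-\big(\psi+\tfrac12|\cdot|^2\big)^*,\qquad T(p)=p+\nabla\psi(p),\qquad J(p)=\det\big(I+\nabla^2\psi(p)\big).$$

The map $T$ is a diffeomorphism of $\mathbb R^d$. At $T(p)$, the function $f^\psi$ has gradient $-p$ and Hessian $-(I+\nabla^2\psi(p))^{-1}$. Hence $f^\psi\in\mathcal F(K,1)$, and $T(p)$ maximizes $f^\psi_p$.

**Proposition 3.** *If $\psi$ is admissible and $J(p)\ge3$, every valid algorithm satisfies*

$$\liminf_{\varepsilon\to0}\frac{n(f^\psi,p,\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{\sqrt{J(p)}}{5\ln(44d)}.$$

*Proof.* Write $f=f^\psi$ and measure $x$ from the maximizer $T(p)$. The function $\chi(x)=\frac12|x|^2-\delta_p(x)$ is convex and vanishes at 0 together with its gradient. Its Hessian $A$ at 0 satisfies $0\prec A\prec I$ and $\det(I-A)^{-1}=J(p)$.

Choose $\eta>0$ so small that the eigenvalues $h_1\ge\dots\ge h_d$ of $(1-\eta)^2A$ satisfy $\prod_i(1-h_i)^{-1}\ge0.9J(p)$. We use coordinates along the eigenvectors. Let $h_1,\dots,h_k$ be the eigenvalues that are at least $1/(2d)$. The others contribute at most 2 to the product, so

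$$P:=\prod_{i\le k}(1-h_i)^{-1}\ge0.45J(p)>1.$$

In particular $k\ge1$.

There are $r_0,r_1>0$ such that $\chi(x)\ge\frac{1-\eta}2\langle Ax,x\rangle$ for $|x|\le r_0$ and, by convexity, $\chi(x)\ge r_1|x|$ for $|x|\ge r_0$. Decrease $r_1$ so that $B(\nabla\psi(p),r_1)\subset K$. For $z\in\mathbb R^k\times\{0\}$ with $2\sqrt{\varepsilon/\eta}\le|z|\le r_1$, consider

$$\max\Big\{f_p(x),\ f_p^*+2\varepsilon-\tfrac12|x-z|^2\Big\}.\tag{11}$$

This is the perturbation by $p$ of a member of $\mathcal F(K,1)$, because the affine piece added to $g$ has slope $\nabla\psi(p)+z\in K$.

Say that $x$ *detects* $z$ if the second term of (11) is at least the first. If no evaluation point detects $z$, the runs on $f_p$ and on (11) coincide. Every $\varepsilon$-optimal point of (11) detects $z$. So, in the run on $f_p$, an evaluation point or the output detects $z$ with probability at least 2/3.

Suppose that $x$ detects $z$. Then

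$$\chi(x)+\tfrac{1-\eta}2|z|^2\le\langle x,z\rangle,$$

which forces $|x|<r_0$. With $x'=x/(1-\eta)$ we obtain

$$\sum_{i\le k}\big(h_ix_i'^2+z_i^2-2x_i'z_i\big)\le0.$$

For $i\le k$ put $b_i=h_i/(1-h_i)\ge1/(2d)$, and substitute $z_i=\sqrt{b_i}\,\zeta_i$ and $x_i'=(1+b_i)\alpha_i/\sqrt{b_i}$. The inequality becomes

$$q(\zeta):=\Big(\sum_{i\le k}(1+b_i)(\zeta_i-\alpha_i)^2\Big)^{1/2}\le|\zeta|.$$

It implies $|\alpha|/2\le|\zeta|\le8d|\alpha|$.

Give $\zeta$ the measure $|\zeta|^{-k}d\zeta$. The set detected by one point has measure at most

$$\int_{q\le8d|\alpha|}\max\{|\alpha|/2,q(\zeta)\}^{-k}d\zeta=\frac{\omega_k(1+k\ln16d)}{\sqrt P}\le\frac{k\omega_k\ln44d}{\sqrt P}.$$

The set of all allowed $\zeta$ has measure $k\omega_k\big(\frac12\ln(1/\varepsilon)-O(1)\big)$. Integrating the probability of detection gives

$$(n+1)\frac{\ln44d}{\sqrt P}\ge\frac13\ln(1/\varepsilon)-O(1).$$

Since $\sqrt{0.45}/3>1/5$, the proposition follows. ∎

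**Theorem 3.** *Let $K$ be any nonempty compact convex set.*

1) *If $W(\lambda K)\ge8$, there is $f\in\mathcal F(K,M)$ on which every valid algorithm satisfies*
$$\liminf_{\varepsilon\to0}\frac{\|n\|_2}{\ln(1/\varepsilon)}\ge\frac{\sqrt{W(\lambda K)}}{20\ln(44d)}.$$

2) *If $W(\lambda K/2)\ge8$, there is $f\in\mathcal F(K,M)$ on which every valid algorithm satisfies*
$$\liminf_{\varepsilon\to0}\frac{E\,n}{\ln(1/\varepsilon)}\ge\frac{\sqrt{W(\lambda K/2)}}{20\ln(44d)}.$$

*Proof.* By (3), the directions orthogonal to the affine hull of $K$ contribute only a known quadratic term. The value of $W$ does not depend on the ambient space. We may therefore work in the affine hull and assume that $K$ contains a ball $B(s_0,r)$.

Let $\psi_0$ be a finite convex function with subgradients in $K$, and let $\beta_\eta$ be a smooth mollifier of radius $\eta$. The functions

$$\psi_\eta(p)=(1-\eta)(\psi_0*\beta_\eta)(p)+\eta\big(\langle s_0,p\rangle+r\sqrt{1+|p|^2}\big)$$

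are admissible and converge locally uniformly to $\psi_0$ as $\eta\to0$. Their Hessians converge wherever $\psi_0$ has a second-order expansion, which is almost everywhere by Alexandrov's theorem. Let $T_\eta$ and $J_\eta$ be the associated maps and determinants.

1) Take for $\psi_0$ the support function $h_K$ of $K$. A change of variables gives

$$E\,J_\eta=\int\gamma(T_\eta^{-1}y)\,dy.$$

The point $T_\eta^{-1}y$ minimizes $\psi_\eta+\frac12|\cdot-y|^2$. It converges to the minimizer for $h_K$, which is $y$ minus its projection on $K$. By Fatou's lemma,

$$\liminf_{\eta\to0}E\,J_\eta\ge W(K).\tag{12}$$

For small $\eta$ we thus have $E[J_\eta\mathbf 1_{J_\eta\ge3}]\ge\frac78W(K)-3\ge\frac12W(K)$. Proposition 3 and Fatou's lemma give the claim.

2) We now need $J$ to be large for typical $p$. Consider the probability density

$$\nu(y)=W(K)^{-1}(2\pi)^{-d/2}e^{-\operatorname{dist}(y,K)^2/2}.$$

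The function $\ln(\nu/\gamma)=\max_{s\in K}\big(\langle s,y\rangle-\frac12|s|^2\big)-\ln W(K)$ is convex. We use two results on optimal transport.

- If $\nu$ has a finite second moment and $\ln(\nu/\gamma)$ is convex, the Brenier map from $\nu$ to $\gamma$ is 1-Lipschitz. This is Caffarelli's theorem [19]; see [20] for this form.
- The Brenier map between two densities satisfies the Jacobian equation almost everywhere, with the Alexandrov Hessian (McCann [21]).

By conjugation, the Brenier map from $\gamma$ to $\nu$ is $T_0(p)=p+\nabla\psi_0(p)$, with $\psi_0$ finite and convex. It satisfies $\gamma=(\nu\circ T_0)J_0$ almost everywhere, where $J_0=\det(I+\nabla^2\psi_0)$.

We check that the subgradients of $\psi_0$ lie in $K$. Otherwise some subgradient $s$ satisfies $\langle s,e\rangle\ge h_K(e)+2\alpha$ for a unit vector $e$ and some $\alpha>0$. Convexity then gives, uniformly for $q\perp e$ with $|q|\le1$ and all large $L$,

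$$\partial_e\psi_0(q+Le)\ge\frac{\psi_0(q+Le)-\psi_0(q)}L\ge h_K(e)+\alpha.$$

So the half-space $\{\langle y,e\rangle\ge h_K(e)+L+\alpha\}$ has $\nu$-measure at least a constant times $e^{-L^2/2}/L$. But it lies at distance $L+\alpha$ from $K$, so its measure is at most a polynomial in $L$ times $e^{-(L+\alpha)^2/2}$. This is a contradiction for large $L$.

Put $F(a)=\ln W(aK)$. Rescaling $y$ by $a$ in the definition of $W$ shows that $F'(1)=d-\int\operatorname{dist}(y,K)^2\nu(y)\,dy$. The Jacobian equation and (2) give

$$E\ln J_0=\ln W(K)-\frac d2+\frac12\int\operatorname{dist}(y,K)^2\nu(y)\,dy=F(1)-\frac12F'(1)\ge F(1/2).$$

By Jensen's inequality, $E\sqrt{J_0}\ge\sqrt{W(K/2)}$. For small $\eta$, Fatou's lemma then gives

$$E\big[\sqrt{J_\eta}\,\mathbf 1_{J_\eta\ge3}\big]\ge0.9\sqrt{W(K/2)}-\sqrt3\ge\tfrac14\sqrt{W(K/2)}.$$

Proposition 3 and Fatou's lemma complete the proof. ∎

**Remark 3.** The right side of (9) cannot be lowered for any $K$. Indeed, for $f^\psi$, Laplace's method gives $S_t(p)\to\sqrt{J(p)}$ as $t\to0$, and (12) applies.

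**Remark 4.** A set of points that certifies the upper bound $f_p^*+\varepsilon$ must detect every $z$ in (11). Theorem 3 therefore also holds for the size of the smallest certificate, the analogue of $n_{ref}$ in [4].

## 7. Bounds for the Classical Algorithms

Call a set *$r$-separated* if its distinct points are at distance at least $r$.

**Proposition 4.** *Let $\varphi$ be as in Proposition 1, and let $N_r(p)$ be the largest size of an $r$-separated subset of $\{s\in K:D_p(s)\le2r^2\}$. Then, for every $r>0$,*

$$\|N_r\|_2\le4\sqrt{W(5000K)}.$$

*Proof.* Replace $\varphi$ by its upper semicontinuous concave envelope. This preserves $\max\varphi_p$ and enlarges $A=\{D_p\le2r^2\}$ to a compact convex set. Define $f$ by (3) with $\kappa=5000$ in place of $M$. By (4),

$$S_t(p)\ge e^{-2r^2/(\kappa t)}\int\max_{s\in A}\gamma_t(x-s)\,dx.\tag{13}$$

Let $Y\subset A$ be $r$-separated with $N_r(p)$ points. Among the $r$-separated subsets of the sets $A\cap B(s,2r)$, $s\in A$, choose one, $V$, of largest size $m$. Let $k\ge1$ be the integer with $2^{k-1}\le m<2^k$.

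For $s\in A$ and $j\ge1$, a $2^{j-1}r$-separated subset of $A\cap B(s,2^jr)$ has at most $m$ points, as we see by shrinking it toward $s$. So this set is covered by $m$ balls of radius $2^{j-1}r$ centered in $A$. By induction, $B(s,2^jr)$ contains at most $m^j$ points of $Y$.

Consider the points $\frac56y+\frac16v\in A$, with $y\in Y$ and $v\in V$. Since $\operatorname{diam}V\le4r$, distinct pairs $(y,v)$ and $(y',v')$ give points at distance at least $\frac16\max\{r,|y-y'|\}$.

Put $t_k=r^2/(800k)$. A Gaussian vector of covariance $t_kI$ centered at one point is closer to another, at distance $L$, with probability at most $e^{-L^2/(8t_k)}$. It therefore leaves the Voronoi cell of its center with probability at most

$$\sum_{j\ge1}m^{j+1}\exp\Big(-\frac{4^{j-1}r^2}{288\,t_k}\Big)\le\sum_{j\ge1}2^{k(j+1-4^j)}<\frac12.$$

For $t=t_k$, the integral in (13) is thus at least $mN_r/2$, and the factor before it is $e^{-0.32k}\ge2^{-k/2}$. Hence $S_{t_k}\ge2^{k/2-2}N_r$. The index $k$ depends on $p$, but in every case

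$$N_r^2\le16\sum_{k\ge1}2^{-k}S_{t_k}^2.$$

Theorem 1, with $M=\kappa$, gives the result. ∎

The Breiman-Cutler algorithm [5] starts at any $x_1\in K$ and takes $x_k$ to maximize over $K$ the function

$$\Phi_k(x)=\min_{j<k}\Big\{\varphi_p(x_j)+\langle\nabla\varphi_p(x_j),x-x_j\rangle+\frac M2|x-x_j|^2\Big\}.$$

On an interval, the algorithm of [4] starts at the two endpoints. It maximizes the function $\Phi_k$ for which $\Phi_k+\frac M2x^2$ is the piecewise linear interpolant of $\varphi_p+\frac M2x^2$ at the earlier points. Both algorithms stop when $\max\Phi_k$ exceeds the best observed value by at most $\varepsilon$.

**Theorem 4.** *Apply either the Breiman-Cutler algorithm to $\varphi_p$, where $\nabla\varphi$ is $M$-Lipschitz on $K$, or the algorithm of [4], where $K$ is an interval, $\varphi\in C^2$ and $-\varphi''\le M$. Then*

$$\|n\|_2\le3+4\sqrt{W(5000\lambda K)}\,\log_2(8MR^2/\varepsilon).$$

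*Proof.* For the Breiman-Cutler algorithm put $e_k=\Phi_k(x_k)-\varphi_p(x_k)$. Except at the first and last points, Taylor's inequality gives

$$\max\{\varepsilon,D_p(x_k)\}\le e_k\le|x_k-x_j|^2\qquad\text{for all }j<k.$$

For the algorithm of [4] put $e_j=\max\{\varepsilon,D_p(x_j)\}$. A new point $x_k$ is a stationary point of $\Phi_k$, and $\Phi_k+\frac12x^2$ is convex. So for $j<k$,

$$e_j\le\Phi_k(x_k)-\varphi_p(x_j)\le\tfrac12|x_k-x_j|^2.$$

In both cases, after discarding at most three points, all the numbers $e_j$ lie in $[\varepsilon,4R^2]$. The points with $r^2\le e_j<2r^2$ are $r$-separated and satisfy $D_p\le2r^2$. Apply Proposition 4 with $r^2=2^i\varepsilon$ and sum over $i$. ∎

We do not claim that Theorem 4 is optimal for every $K$. Theorem 3 conc(er)ns the class $\mathcal F(K,M)$ and does not cover the narrower case in which $\varphi$ has an $M$-Lipschitz gradient.

## 8. Computational Cost

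The algorithms above maximize a bounding function, which may be expensive. This can be avoided at the price of the certificate and of a much larger exponent. Suppose that an evaluation at $x$ also returns a point $s$ attaining (3), so that $Ms$ is a subgradient of $g$ and $\varphi(s)$ is known.

**Theorem 5.** *Given such evaluations and a number $\overline W\ge W(\lambda K)$, problem (P) can be solved with probability at least 2/3, over $p$ and the algorithm's random choices, using at most*

$$\big(2\overline W\log_2(MR^2/\varepsilon)\big)^C$$

*evaluations and $d$ times as many real operations and Gaussian draws.*

*Proof.* Let $s^*$ maximize $\varphi_p$, and let $s$ be returned at $p+s^*+\sqrt t\,Z$. Put $e=D_p(s)+\frac12|s-s^*|^2$. Comparing $s$ with $s^*$ in (4) gives $e\le\sqrt t\,\langle Z,s-s^*\rangle$, which is the usual basic inequality of least squares estimation. By (4) again,

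$$S_{4t}(p)=E_Z\exp\frac{2t|Z|^2-\delta_p(p+s^*+2\sqrt t\,Z)}{4t}\ge E_Z\exp\frac{2\sqrt t\,\langle Z,s-s^*\rangle-e}{4t}\ge E_Z\exp\frac e{4t}.\tag{14}$$

Set

$$L=1+\lceil\log_2(R/\sqrt\varepsilon)\rceil,\quad Q=20\sqrt L\,\overline W^{2500},\quad r_j=2^{-j}R,\quad t_j=\frac{r_j^2}{128\ln2Q},\quad q=\tfrac14(2Q)^{-128}.$$

Start with $P_0=\{0\}$. For $j=0,\dots,L-1$ do the following.

- For each $y\in P_j$, evaluate at $\lceil6L/q\rceil$ independent points $p+y+\sqrt{t_j}\,Z$.
- Keep the returned points whose value of $\varphi_p$ is within $r_j^2/32$ of the best value of this stage.
- Let $P_{j+1}$ be a greedy maximal $(r_j/4)$-separated subset of the kept points. Abort if it has more than $Q$ points.

Return $p+s$ for any $s\in P_L$. The cost is as stated.

By (2), $W(5000K)\le\overline W^{5000}$. Theorem 1, Proposition 4 and Markov's inequality show that, outside a set of $p$ of probability at most $17/400$,

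$$S_{4t_j}(p)\le Q\quad\text{and}\quad N_{r_j/4}(p)\le Q\qquad\text{for all }j<L.$$

Fix such a $p$, and suppose that some $y\in P_j$ lies within $r_j$ of $s^*$. This holds for $j=0$. By (14), a sample centered at $p+s^*$ has $e\le r_j^2/32$ with probability at least 1/2. The Cauchy-Schwarz inequality, applied to the Gaussian likelihood ratio, shows that a sample centered at $p+y$ does so with probability at least $\frac14\exp(-r_j^2/t_j)=q$.

Such a sample occurs except with probability at most $\exp(-6L)$. Its returned point is kept and lies within $r_j/4$ of $s^*$, and all kept points have $D_p\le r_j^2/16$. Hence $P_{j+1}$ has at most $Q$ points, one of them within $r_{j+1}$ of $s^*$. At the last stage, (4) gives $\delta_p(p+s)\le D_p(s)\le\varepsilon$.

The total probability of failure is at most $17/400+L\exp(-6L)<1/3$. This proves the theorem. ∎
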